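# Approximability of the Quadratic Knapsack Problem with Arbitrary Non-negative Profits and Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider quadratic knapsack instances in which arbitrary non-negative profits are fixed first, and the weights are then drawn independently from distributions with non-increasing densities, such as the uniform distribution on $[0,1]$. We prove that these instances admit a polynomial time approximation scheme, in expectation, for every capacity. If the weights lie in $[0,1]$ and the capacity $c$ tends to infinity, then with high probability a minimum cut algorithm comes within a factor $1-O(c^{-1/12})$ of the classical Lagrangian upper bound, uniformly in the profits and in the number of items. We also prove a converse, assuming the Small-Set Expansion Hypothesis and $NP\not\subseteq BPP$. For i.i.d. weights with a bounded, unimodal, efficiently samplable density on $[0,1]$, such an approximation scheme exists if and only if the density is non-increasing.

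**Keywords:** quadratic knapsack problem, asymptotic analysis, semi-random instances, approximation scheme

## 1 Introduction

An instance of the quadratic knapsack problem (QKP) consists of items $V=\{1,\dots,n\}$ with weights $w_i$, non-negative profits $p_i$ and $p_{ij}=p_{ji}$, and a capacity $c$. Writing $u(S)=\sum_{i\in S}u_i$ for a vector $u$, the problem reads

$$
(QKP)\qquad \max\ f(S)=p(S)+e(S)\quad\text{s.t.}\quad w(S)\le c,\qquad\text{where } e(S)=\sum_{i<j,\ i,j\in S}p_{ij}.
$$

Its optimal value is denoted by $Z^*$. Dualizing the constraint for the items of a set $C\subseteq V$ gives

$$
U_C=\min_{\theta\ge0}\Big[\theta c+\max_{S\subseteq C}\big(f(S)-\theta w(S)\big)\Big]. \tag{1}
$$

The upper bound $U=U_V\ge Z^*$ can be computed by minimum cuts (Chaillou et al., 1989).

In the worst case QKP is very hard to approximate. Taylor (2016) obtained the ratio $O(n^{2/5+\varepsilon})$. The special case of unit weights, the densest-$k$ subgraph problem, has no constant factor approximation under the Exponential Time Hypothesis (Manurangsi, 2017). Approximation schemes are known under structural conditions on the profits, for instance for dense instances with unit weights and linear capacity (Arora et al., 1999) and for special graph classes (Pferschy and Schauer, 2016).

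Computational experience is very different. Hochbaum et al. (2025), for example, report near-optimal solutions on many kinds of instances from a heuristic based on (1). Schauer (2016) explained this mismatch for the standard test instances of Gallo et al. (1980). With i.i.d. bounded profits and a capacity proportional to $n$, packing the lightest items is asymptotically optimal. His argument needs the independence of the profits, and he points out that it does not cover the dispersion instances of Pisinger et al. (2007). As a harder benchmark he proposed hidden clique instances, which have structured profits and unit weights. This raises the question whether structured profits can make an instance hard if the weights are still drawn uniformly.

The main result of this paper is that, as far as approximation is concerned, they cannot. Throughout, the profits and the capacity are fixed before the weights are drawn.

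1. If the weights are independent with non-increasing densities on $[0,1]$, one polynomial time algorithm finds a solution of value at least $(1-O(c^{-1/12}))U$ with probability $1-O(e^{-\Omega(c^{1/12})})$ (Theorem 2). The constants are absolute. In particular the relative duality gap of (1) vanishes as $c\to\infty$.
2. If the weights are independent with non-increasing densities on $[0,\infty)$, there is a polynomial time approximation scheme in expectation, for every capacity (Theorem 4).
3. Let the weights be i.i.d. on $[0,1]$ with distribution function $F$, where $F(t)/t$ is not non-increasing. Then the duality gap need not vanish. If $F$ is efficiently samplable, the Small-Set Expansion Hypothesis and $NP\not\subseteq BPP$ exclude an approximation scheme (Theorem 6).

The following picture suggests why uniform weights are special. The lightest fraction $x$ of a large group of interchangeable items has weight proportional to $y=x^2$. The profit between two groups is proportional to $xx'=\sqrt{yy'}$, which is concave in $(y,y')$. General instances have no such groups, and the proofs show that enough of this concavity remains.

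We do not address exact solvability, and we have not optimized exponents or constants. For the integer weights $\{1,\dots,R\}$ used in practice and a linear capacity, we obtain an error of order $1/R$ (Section 4.1).

### 1.1 Earlier asymptotic results and related methods

The theorems of Burkard and Fincke (1985) and Schauer (2016) rest on the fact that all solutions of a given size have nearly the same value. This fails for arbitrary profits. For the linear knapsack problem, much sharper probabilistic results are available (Lueker, 1982; Beier and Vöcking, 2004). There the duality gap is at most the profit of one item, whereas for QKP it can dominate the optimum.

Our algorithm combines greedy peeling (Asahiro et al., 2000; Charikar, 2000) with the breakpoints method of Hochbaum et al. (2025), and adds a small bonus to the linear profits. One tool in the analysis is a concavity inequality (Lemma 2). It is an analogue of the inequality of Griffiths et al. (1970) for the Ising model, and of the submodularity theorems of Kempe et al. (2003) and Mossel and Roch (2010) for cascades with random thresholds. Those results do not concern maximizers of a random objective, so we give a full proof. Its recursion resembles the self-avoiding walk expansion of Weitz (2006). Deducing concentration of a derivative from convexity, as in Lemma 4, is a standard device of statistical mechanics (see e.g. Chatterjee, 2015).

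## 2 Asymptotic analysis

We use the following inequalities from Boucheron et al. (2013, Theorems 6.2, 3.1 and 6.12).

**Theorem 1.** *Let $Z$ be a bounded function of independent random variables $X_1,\dots,X_n$, and let $Z_k$ be a function of all of them except $X_k$.*

*(a) If changing $X_k$ changes $Z$ by at most $c_k$, then $P[|Z-EZ|\ge y]\le2\exp(-2y^2/\sum c_k^2)$.*

*(b) $\operatorname{Var}Z\le\sum_kE(Z-Z_k)^2$.*

*(c) If $0\le Z-Z_k\le1$ and $\sum_k(Z-Z_k)\le Z$, then $P[Z\ge EZ+y]\le\exp(-y^2/(2EZ+2y/3))$.*

By Khintchine's representation, a weight with a non-increasing density is uniform on $[0,b_i]$ for a random $b_i>0$, and $b_i\le1$ if the weight is at most 1. Our algorithms never use the distributions. We may therefore condition on the $b_i$ and assume in the proofs that $w_i$ is uniform on $[0,b_i]$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ in Sections 2 and 3 are absolute.

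### 2.1 The algorithm

Assume $w_i\le1\le c$. For $i\in C\subseteq V$ let $d_i(C)=f(C)-f(C\setminus\{i\})$. This quantity is non-decreasing in $C$, and $\sum_{i\in C}d_i(C)\le2f(C)$. To *peel* a set means to remove repeatedly an item with the smallest ratio $d_i/w_i$ in the current set, breaking ties by index. Put

$$K=\lfloor c^{1/12}\rfloor,\qquad \varepsilon=K^{-2},\qquad B=Kc .$$

**Algorithm A.**

1. Peel $V$, obtaining $V=C_0\supset C_1\supset\dots\supset C_n=\emptyset$.
2. For every $C=C_t$ define $f^+(S)=f(S)+\varepsilon\sum_{i\in S}d_i(C)$. For all $\theta>0$ compute the largest maximizer $S(\theta)$ of $f^+(S)-\theta w(S)$ over $S\subseteq C$.
3. Peel each of these sets until it is feasible, and return the best result.

For fixed $C$ the sets $S(\theta)$ are nested, and one parametric minimum cut computation finds them all (Gallo et al., 1989). So the algorithm is polynomial. We write $Z^A$ for its value.

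Two elementary bounds will be needed. First,

$$U_C\ \ge\ \min\{1,c/w(C)\}\,f(C), \tag{2}$$

which follows by taking a convex combination of $S=C$ and $S=\emptyset$ in (1). Second, while a set $S$ is peeled down to weight at most $c$, every removed item has ratio at most $2f(S)/c$. Hence

$$\text{Step 3 loses at most }\ 2f(S)\,\frac{w(S)-c+\max_iw_i}{c}\ \text{ if } w(S)>c. \tag{3}$$

### 2.2 A concavity inequality

For $u\in\mathbb R^V$ let $H_u(S)=e(S)+u(S)$ and $\varphi_V(u)=\max_{S\subseteq V}H_u(S)$. The function $H_u$ is supermodular. The next lemma is standard (Topkis, 1978).

**Lemma 1.** *(a) Let $H$ be supermodular and let $H'-H$ be a non-decreasing set function. If $S$ maximizes $H$ and $S'$ maximizes $H'$, then $S\cap S'$ maximizes $H$ and $S\cup S'$ maximizes $H'$.*

*(b) For $k\ge0$ the difference $\varphi_V(u+k)-\varphi_V(u)$ is non-negative and non-decreasing in $u$.*

**Proof.** Part (a) follows from
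$$0\ge H'(S\cup S')-H'(S')\ge H(S\cup S')-H(S')\ge H(S)-H(S\cap S')\ge0 .$$
For (b) let $u\le u'$, and let $S$ and $S'$ maximize $H_{u+k}$ and $H_{u'}$. Then $H_{u'+k}(S\cup S')+H_u(S\cap S')\ge H_{u+k}(S)+H_{u'}(S')$. □

Thus $H_u$ has a largest maximizer, which grows with $u$. Let $X_i^V(u)$ be the indicator that it contains $i$.

**Lemma 2.** *Let the $w_j$ be independent and uniform on intervals $[0,a_j]$, and let $x_i(h)=E\,X_i^V(h-w)$. Then $x_i(\lambda h)\le\lambda x_i(h)$ for all $h\ge0$ and $\lambda\ge1$.*

**Proof.** We express the derivatives of $x_i$ as integrals over hypersurfaces, and show that each integral decreases with $h$.

*Derivatives.* Let $P_j=(p_{jl})_l$, always restricted to the coordinates in use. For $v\in\mathbb R^{V-j}$ put
$$\Delta_j(v)=\varphi_{V-j}(v+P_j)-\varphi_{V-j}(v).$$
The largest maximizer at $u=(u_j,v)$ contains $j$ exactly if $u_j\ge-\Delta_j(v)$. So $X_i^V$ is a step function of $u_j$, with a jump at $-\Delta_j(v)$. The height of the jump is $J_{ii}=1$ if $j=i$, and $J_{ji}(v)=X_i^{V-j}(v+P_j)-X_i^{V-j}(v)\ge0$ otherwise. Define a measure $\nu^V_{ji}$ on $\mathbb R^V$ by
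$$\int\zeta\,d\nu_{ji}^V=\int\zeta(-\Delta_j(v),v)\,J_{ji}(v)\,dv .$$
For every vector $k\ge0$ and every Borel function $\zeta\ge0$,

$$\int\zeta(u)\big[X_i^V(u+k)-X_i^V(u)\big]du=\sum_jk_j\int_0^1\!\!\int\zeta(u-tk)\,d\nu_{ji}^V(u)\,dt. \tag{4}$$

For smooth $\zeta$ of compact support this is integration by parts. Both sides are locally finite measures applied to $\zeta$, so the general case follows.

For $j\ne i$, apply (4) to the item set $V-j$ with $k=P_j$. This gives

$$\int\zeta\,d\nu^V_{ji}=\sum_{l\ne j}p_{jl}\int_0^1\!\!\int\zeta(\Phi_t(v))\,d\nu_{li}^{V-j}(v)\,dt,\qquad \Phi_t(v)=\big(-\Delta_j(v-tP_j),\ v-tP_j\big). \tag{5}$$

*Sheets.* A *sheet* in $\mathbb R^V$ consists of a non-empty set $\Gamma\subseteq V$ and a continuous non-decreasing map $q:\mathbb R^{V\setminus\Gamma}\to[0,\infty)^\Gamma$ with the following property. At every point $u=(-q(z),z)$, some maximizer of $H_u$ contains $\Gamma$ and some maximizer is disjoint from $\Gamma$. The measure of the sheet is the image of Lebesgue measure under $z\mapsto(-q(z),z)$. It is a unit point mass if $\Gamma=V$.

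We claim that $\nu_{ji}^V$ is a non-negative mixture of sheet measures. By Lemma 1(b), $\nu^V_{ii}$ is the measure of the sheet $(\{i\},\Delta_i)$. By (5) and induction on $|V|$, it remains to show that $\Phi_t$ maps the measure of a sheet $(\Gamma,q)$ in $\mathbb R^{V-j}$ to the measure of a sheet in $\mathbb R^V$.

Let $R=V\setminus(\Gamma\cup\{j\})$ and $v=(-q(z),z)$. The $R$-coordinates of $\Phi_t(v)$ are $z'=z-tP_j$, and this translation preserves Lebesgue measure. The $\Gamma$-coordinates are the negatives of $q(z'+tP_j)+tP_j$, which is non-negative and non-decreasing in $z'$. The $j$-coordinate is the negative of
$$\big[\varphi_{V-j}(v+(1-t)P_j)-\varphi_{V-j}(v)\big]+\big[\varphi_{V-j}(v)-\varphi_{V-j}(v-tP_j)\big].$$
By Lemma 1(a), some maximizer contains $\Gamma$ at both points in the first bracket, and some maximizer avoids $\Gamma$ at both points in the second. With $P_\Gamma=\sum_{l\in\Gamma}P_l$, the sum therefore equals
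$$(1-t)\sum_{l\in\Gamma}p_{jl}+\big[\varphi_R(z'+P_\Gamma+P_j)-\varphi_R(z'+P_\Gamma+tP_j)\big]+\big[\varphi_R(z'+tP_j)-\varphi_R(z')\big].$$
This is non-negative and non-decreasing in $z'$ by Lemma 1(b).

Finally, at $\Phi_t(v)$ it is optimal both to take $j$ and to leave it out. In the first case the other items face the vector $v+(1-t)P_j$, and it is optimal to take all of $\Gamma$. In the second case they face $v-tP_j$, and it is optimal to take none of $\Gamma$. So we have a sheet with the set $\Gamma\cup\{j\}$, and the claim is proved.

*Conclusion.* Let $g$ be the joint density of $w$. It vanishes outside $[0,\infty)^V$ and is non-increasing on that orthant. The integral of $u\mapsto g(h-u)$ against a sheet measure is
$$\int_{y\ge0}g\big(h_\Gamma+q(h_{V\setminus\Gamma}-y),\ y\big)\,dy ,$$
which is non-increasing in $h\ge0$. Hence so is $\chi_{ji}(h)=\int g(h-u)\,d\nu^V_{ji}(u)$. By (4) with $\zeta(u)=g(-u)$ and $k=sh$,
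$$x_i(sh)=x_i(0)+\int_0^s\sum_jh_j\chi_{ji}(th)\,dt .$$
So $s\mapsto x_i(sh)$ is concave and non-negative on $[0,\infty)$, which implies the lemma. □

### 2.3 Analysis of the algorithm

We may assume that $K$ exceeds a large absolute constant. The first task is to show that peeling reaches a set of weight $O(B)$ without losing much of the bound and without spoiling the distribution of the remaining weights.

Let $\rho_t$ be the ratio of the item removed from $C_t$. Let $\mathcal F_t$ be generated by the first $t$ removed items and their weights. Up to null sets, all that this history reveals about an item $j\in C_t$ is that $w_j\le d_j(C_s)/\rho_s$ for all $s<t$ with $\rho_s>0$. A step with $\rho_s=0$ is determined by $C_s$ and the profits alone.

Consequently, given $\mathcal F_t$, the weights in $C_t$ are independent and $w_j$ is uniform on $[0,a_j^t]$. Here $a_j^t$ is the minimum of $b_j$ and these upper bounds. Put
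$$W_t=w(C_t),\qquad A_t=E[W_t\mid\mathcal F_t]=\tfrac12\sum_{j\in C_t}a_j^t .$$
Then $A_t$ is non-increasing, and $\rho_ta_j^{t+1}\le d_j(C_t)$ gives

$$\rho_tA_{t+1}\le f(C_t). \tag{6}$$

Let $\sigma$ be the first $t$ with $A_t\le B$. It is a stopping time.

**Lemma 3.** *With probability $1-O(e^{-\Omega(K)})$, the set $C=C_\sigma$ satisfies $w(C)\le2B$ and $U\le(1+O(1/K))U_C$.*

**Proof.** Consider the martingale $M_t=E[w(V)\mid\mathcal F_t]$, for which $M_n-M_t=W_t-A_t$. For $m\ge0$ let $B_m=2^mB$, and let $\sigma_m$ be the first $t$ with $A_t\le B_m$.

Given $\mathcal F_{\sigma_m}$, the difference $M_n-M_{\sigma_m}$ is a sum of independent centred variables whose squared ranges sum to at most $2B_m$. Hoeffding's lemma and Doob's maximal inequality give
$$P\Big[\max_{t\ge\sigma_m}|M_t-M_{\sigma_m}|>\tfrac14B_m^{3/4}\Big]\le2e^{-\sqrt{B_m}/16}.$$
Sum over $m$, and for each $t$ use the least $m$ with $A_t\le B_m$. With the claimed probability we obtain

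$$|W_t-A_t|\le\max\{A_t,B\}^{3/4}\quad\text{for all }t. \tag{7}$$

Assume (7). Then $W_\sigma\le2B$, and there is nothing more to prove if $\sigma=0$.

For $t<\sigma$ we have $W_{t+1}\ge W_t-1\ge B/2$, and (7) gives $A_{t+1}\ge W_t(1-3W_t^{-1/4})$. Writing $r_t=f(C_t)/W_t$, we get from (6)
$$\rho_t\le r_t(1+4W_t^{-1/4}).$$
Since $f(C_{t+1})=f(C_t)-\rho_t(W_t-W_{t+1})$, it follows that
$$r_{t+1}\ge r_t\big(1-8(W_t-W_{t+1})W_t^{-5/4}\big).$$
The error terms sum to at most $8\int_{B/2}^\infty x^{-5/4}dx=O(1/K)$. Therefore

$$\bar\rho:=\max_{t<\sigma}\rho_t\le(1+O(1/K))\,r_\sigma . \tag{8}$$

Let $\theta\ge\bar\rho$. Deleting the items outside $C$ from any set $S$, in the order of peeling, does not decrease $f(S)-\theta w(S)$. So for such $\theta$ the inner maximum in (1) is the same for $V$ and for $C$. If $\theta^*$ attains $U_C$, then the multiplier $\max\{\theta^*,\bar\rho\}$ shows that
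$$U\le U_C+c\,\max\{\bar\rho-\theta^*,0\}.$$
Taking $S=C$ in (1) gives $U_C\ge(r_\sigma-\theta^*)W_\sigma$, and hence $(r_\sigma-\theta^*)c\le2U_C/K$. Also $r_\sigma c\le U_C$ by (2). Together with (8) this proves the lemma. □

Without the bonus in Step 2, the weights of the sets $S(\theta)$ can jump far over the capacity. The next lemma shows that the bonus prevents this.

**Lemma 4.** *Let $C$ be a fixed set whose weights are independent and uniform on intervals $[0,a_i]$, with $a_i\le1$ and $\sum a_i\le2B$. With probability at least $1-4e^{-K/9}$, one of the sets $S=S(\theta)$ satisfies*
$$w(S)\le(1+5/K)c\qquad\text{and}\qquad f^+(S)\ge(1-5/K)U_C .$$

**Proof.** Write $d_i=d_i(C)$ and $h_i=p_i+\varepsilon d_i$, so that $f^+(S)=e(S)+h(S)$. For fixed $\theta$ the maximizer is almost surely unique. Hence $\bar w(\theta)=E\,w(S(\theta))$ is continuous, and it tends to 0 as $\theta\to\infty$.

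For small $\theta$ we have $S(\theta)=C^+=\{i:d_i>0\}$ almost surely, and $f(C^+)=f(C)\ge U_C$. If $E\,w(C^+)\le c$, Theorem 1(a) shows that $C^+$ is the required set with the stated probability. So we may assume that $\bar w$ takes the value $c$.

Put $\tau=K^{-4}$. We claim that for all $\theta>0$

$$0\le\bar w\big(\theta/(1+\tau)\big)-\bar w(\theta)\le4c/K. \tag{9}$$

The set $S(\theta/(1+\tau))$ maximizes $H=(1+\tau)f^+-\theta w$. Compare $H$ with
$$H'(S)=e(S)+(1+2\tau/\varepsilon)h(S)-\theta w(S).$$
Adding item $i$ raises $f^+$ by at most $(1+\varepsilon)d_i\le2h_i/\varepsilon$, so $H'-H$ is non-decreasing. Apply Lemma 1(a), and then Lemma 2 with the weights $\theta w$. This gives
$$P[i\in S(\theta/(1+\tau))]\le(1+2\tau/\varepsilon)\,P[i\in S(\theta)].$$
The sets are nested and $w_i\le a_i$. So the difference in (9) lies between 0 and $(2\tau/\varepsilon)\sum a_i\le4c/K$, as claimed.

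Now fix $\theta$ with $\bar w(\theta)=c$, and put $\theta_\pm=\theta(1+\tau)^{\pm1}$. Let
$$L(\vartheta)=\max_{S\subseteq C}\big(f^+(S)-\vartheta w(S)\big),\qquad D_\pm=\frac{L(\theta)-L(\theta_\pm)}{\theta_\pm-\theta}.$$
The function $L$ is convex with subgradient $-w(S(\vartheta))$. Thus
$$w(S(\theta_+))\le D_+\le w(S(\theta))\le D_-\le w(S(\theta_-)),$$
and (9) yields $|ED_\pm-c|\le4c/K$.

Changing $w_i$ changes $D_\pm$ by at most $3a_i/\tau$. By Theorem 1(a), each $D_\pm$ is within $c/K$ of its mean, except with probability at most
$$2\exp\Big(-\frac{c^2\tau^2}{9K^2B}\Big)\le2e^{-K/9}.$$
When both are, $S=S(\theta)$ satisfies $|w(S)-c|\le5c/K$. Since $0\le\theta w(S)\le f^+(S)$, we conclude that
$$U_C\le f^+(S)+\theta(c-w(S))\le f^+(S)\max\{1,c/w(S)\}. \qquad\square$$

**Theorem 2.** *There is an absolute constant $\alpha$ with the following property. Fix any number of items, any non-negative profits and any $c\ge1$. Let the weights be independent with non-increasing densities on $[0,1]$. Then Algorithm A satisfies*
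$$P\Big[Z^A\ge(1-\alpha c^{-1/12})\,U\Big]\ \ge\ 1-\alpha\exp(-c^{1/12}/\alpha).$$

**Proof.** For bounded $c$ it suffices to choose $\alpha$ large. Otherwise let $C=C_\sigma$. Given $\mathcal F_\sigma$, Lemma 4 applies to $C$ and provides a set $S$. Assume the conclusions of Lemmas 3 and 4. By (2),
$$f^+(S)-f(S)\le2\varepsilon f(C)\le4\varepsilon KU_C=4U_C/K .$$
By (3), Step 3 loses a fraction $O(1/K)$ of $f(S)$. Hence $Z^A\ge(1-O(1/K))U_C\ge(1-O(1/K))U$. □

The Borel-Cantelli Lemma gives an almost sure version.

**Theorem 3.** *Consider a sequence of instances as in Theorem 2, with $n$ items, profits that are not all zero, and capacities $c_n$ such that $c_n/(\log n)^{12}\to\infty$. Then $Z^A/Z^*\to1$ and $Z^*/U\to1$ almost surely.*

## 3 An approximation scheme for all capacities

If the capacity is comparable to single weights, the duality gap need not be small. We then enumerate the heavy items of the solution. The difficulty is that the best choice of heavy items depends on the light weights, and there are too many choices for a union bound. We show that only a bounded number of heavy items matter.

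**Theorem 4.** *For every $\delta>0$ there is a deterministic polynomial time algorithm whose value $Z^\delta$ satisfies*
$$E\,Z^\delta\ge(1-\delta)\,E\,Z^*$$
*for all non-negative profits, all capacities, and all independent weights with non-increasing densities on $[0,\infty)$.*

Scale the weights so that $c=1$, and discard the items heavier than 1. After conditioning on the $b_i$ and on the discarded set, the weights are independent and uniform on intervals $[0,a_i]$ with $a_i\le1$. Let $Z^*(y)$ be the optimum for capacity $y$, and let $z=EZ^*(1)$.

To *thin* item $i$ at rate $\lambda\le1$ means the following. With probability $\lambda$ the item is *kept* and gets the new weight $w_i'=\lambda w_i$. Otherwise $w_i'$ is drawn uniformly from $[\lambda a_i,a_i]$. If the items are thinned independently, $w'$ has the same law as $w$. Restricting an optimal solution to its kept items gives

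$$E\,Z^*(\lambda y)\ge\lambda^2E\,Z^*(y). \tag{10}$$

Define
$$Y_i=p_i+\max\Big\{\sum_{j\in T}p_{ij}:\ i\notin T,\ w(T)\le1\Big\},$$
and let $T_i$ attain the maximum. Then $d_i(S)\le Y_i$ for every feasible $S\ni i$. Number the items so that the means $m_i=EY_i$ are non-increasing.

**Lemma 5.** *For all $N\ge0$ we have $\|\max_{i>N}Y_i\|_5=O(z(N+1)^{-1/20})$. Moreover $\|Z^*\|_2=O(z)$.*

**Proof.** We first show that $m_i=O(zi^{-1/4})$. Let $k=\lfloor\sqrt i\rfloor$ and $\lambda=k^{-1/2}$. Colour every item red or blue by a fair coin. Thin the red items at rate $1/k$ and the blue items at rate $\lambda$. Let $I$ be the set of kept red items among the first $k^2$ items. Let $S$ consist of $I$ and the kept blue items of $\bigcup_{l\in I}T_l$, where the $T_l$ refer to the old weights.

Fix the old weights, an index $l\le k^2$ and an item $j\in T_l$. The event that $l\in I$ and that $j$ is blue and kept has probability $\lambda/(4k)$. Given this event, or given only $l\in I$, the expectation of $w'(S)$ is at most
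$$w_l+w(T_l)+k^2\cdot\frac1{2k}\cdot\frac1k+k^2\cdot\frac{\lambda}{4k}\cdot\lambda<3 .$$
So $w'(S)\le6$ with conditional probability at least $1/2$. Adding up the profits $p_l$ and $p_{lj}$ and using (10), we get
$$36z\ge E\,Z^*(6)\ge\frac{\lambda}{8k}\sum_{l\le k^2}m_l\ge\frac{\sqrt k}8\,m_i .$$

Next, every single item fits, so $p_{ij}\le m_i$. Forbidding item $j$ lowers $Y_i$ by at most $p_{ij}$, and does not lower it if $j\notin T_i$. Hence Theorem 1(c) applies to $Y_i/m_i$ whenever $m_i>0$, and gives $EY_i^5=O(m_i^5)=O(z^5i^{-5/4})$. Summing over $i>N$ proves the first claim.

For the second claim, let $O^*$ be an optimal solution. Forbidding item $i$ lowers $Z^*$ by at most $d_i(O^*)$ if $i\in O^*$, and not at all otherwise. By Theorem 1(b),
$$\operatorname{Var}Z^*\le2E\big[Z^*\max_iY_i\big]=O(z)\,\|Z^*\|_2 .$$
This implies $\|Z^*\|_2=O(z)$. □

**Proof of Theorem 4.** It suffices to obtain the factor $1-O(\delta)$ for small $\delta$. Let $J=\lceil1/\delta\rceil$ and $\eta_1=\delta$. For $l=1,\dots,J$ put $N_l=\lceil(\delta\eta_l)^{-20}\rceil$. Choose $\eta_{l+1}<\eta_l$ so small that, for capacities at least $\delta/\eta_{l+1}$, Theorem 2 has relative error at most $\delta$ and failure probability at most $\delta^22^{-N_l}$. These constants depend only on $\delta$.

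The algorithm tries every $l\le J$ and every set $H$ of items heavier than $\eta_l$ with $w(H)\le1-\delta$. There are at most $(n+1)^{1/\eta_l}$ such sets. It completes $H$ by running Algorithm A on the items of weight at most $\eta_{l+1}$, with linear profits $p_j+\sum_{i\in H}p_{ij}$ and capacity $1-w(H)$. For this call the weights and the capacity are divided by $\eta_{l+1}$. The best solution found is returned.

Let $O^*$ be optimal for capacity $1-\delta$. By (10), $Ef(O^*)\ge(1-\delta)^2z$. The intervals $(\eta_{l+1},\eta_l]$ are disjoint, and $\sum_{i\in O^*}d_i(O^*)\le2f(O^*)$. So there is a fixed $l$ such that deleting the items with weights in $(\eta_{l+1},\eta_l]$ from $O^*$ costs at most $2\delta z$ in expectation.

Delete also the items that are heavier than $\eta_l$ and have index above $N_l$. There are at most $1/\eta_l$ of them in $O^*$, so by Lemma 5 this costs $O(\delta z)$ in expectation. The remaining set $O'$ consists of a set $H\subseteq\{1,\dots,N_l\}$ tried by the algorithm and of items of weight at most $\eta_{l+1}$.

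Condition on which items have weight at most $\eta_{l+1}$, and on the weights of all other items. The light weights remain independent and uniform. The at most $2^{N_l}$ candidates for $H$ are now fixed, together with their residual profits and capacities. With probability at least $1-\delta^2$, the guarantee of Theorem 2 holds for all of them, and then $Z^\delta\ge(1-\delta)f(O')$. By the Cauchy-Schwarz inequality and Lemma 5, the complementary event contributes at most $\delta\|Z^*\|_2=O(\delta z)$ to $Ef(O')$. Hence $EZ^\delta\ge(1-O(\delta))z$. □

**Remark 1.** Running times count arithmetic operations. For rational profits and capacity, the outputs of our algorithms are determined by the signs of exponentially many affine forms in $w$ with coefficients of polynomial length. For bounded densities, polynomially many digits of the weights therefore suffice, except with exponentially small probability.

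## 4 QKP-Instances

We now apply the results to the instance classes from the literature, and then describe weight distributions for which hard instances exist.

### 4.1 Instances with the weights of Gallo et al. (1980)

Let the weights be independent and uniform on $\{1,\dots,R\}$, and let $c=\lambda Rn$ for a fixed $\lambda>0$. Subtract an independent uniform number from $[0,1]$ from each weight and divide by $R$. The new weights are uniform on $[0,1]$, and every feasible set remains feasible for the capacity $\lambda n$.

Algorithm A then returns a set of original weight at most $c+n$, which we peel until it is feasible. By Theorem 2 and (3), the result has value at least

$$\Big(1-\frac2{\lambda R}-o(1)\Big)Z^* \tag{11}$$

with probability tending to 1, whatever the non-negative profits are.

### 4.2 Dispersion instances of Pisinger et al. (2007)

The weighted dispersion instances have $R=100$ and $c=\frac12w(V)$. With high probability $c$ is within $n^{2/3}$ of $101n/4$. We run the procedure of Section 4.1 with the fixed capacity $101n/4+n^{2/3}$ and peel down to $c$. By (11) and (3), this gives at least $0.92Z^*$ with high probability, for any distances chosen independently of the weights.

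### 4.3 Hard instances

The densest-$k$ subgraph and hidden clique instances have unit weights and are not covered by our algorithms. We show that much milder departures from a non-increasing density already allow hard instances.

A weighted graph on $m$ vertices is a symmetric matrix $\pi\ge0$ whose entries sum to 1. Put $\mu_u=\sum_v\pi_{uv}$, which we may assume to be positive, and $\operatorname{cut}(X)=\sum_{u\in X,\,v\notin X}\pi_{uv}$. We need the following consequence of Raghavendra et al. (2012, Theorem 3.5 with $q=2$; see also their Remark 3.4).

**Theorem 5.** *Assume the Small-Set Expansion Hypothesis. For all $\beta,\Lambda>0$ there are arbitrarily small $\eta>0$ for which it is NP-hard to distinguish the following cases.*

- *Yes: some $X$ has $\mu(X)=1/2$ and $\operatorname{cut}(X)\le\eta$.*
- *No: every $X$ with $\beta\le\mu(X)\le1-\beta$ has $\operatorname{cut}(X)\ge\Lambda\eta$.*

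Recent preprints announce NP-hardness of related cut gaps without this hypothesis (OpenAI, 2026; Bonnet, 2026). We do not rely on them. Replacing vertices by groups of items, as we do below, is a standard step, used for example by Rashkovits (2026) for the densest-$k$ subgraph problem.

**Theorem 6.** *Let the weights be i.i.d. on $[0,1]$ with distribution function $F$, and suppose that $F(s)/s<F(t)/t$ for some $0<s<t\le1$. Then there are $\lambda,\gamma>0$ such that the following holds for $c=\lambda n$.*

*(a) For the profits $p_i=1$ and $p_{ij}=2$ we have $Z^*\le(1-\gamma)U$ with probability tending to 1.*

*(b) Suppose that $F$ can be sampled in polynomial time, that the Small-Set Expansion Hypothesis holds, and that $NP\not\subseteq BPP$. Then no polynomial time algorithm has expected value at least $(1-\gamma)EZ^*$ for all non-negative profits.*

**Proof.** Let $Q(x)=\inf\{y\ge0:F(y)\ge x\}$ and $G(x)=\int_0^xQ$. Put $x''=F(t)$ and take $x'$ strictly between $F(s)$ and $sF(t)/t$. Then $x'<x''$ and $Q(x')/x'>Q(x'')/x''$. The left derivative of $y\mapsto G(\sqrt y)$ at $x^2$ is $Q(x)/(2x)$, so this function is not convex.

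Take a maximal interval on which it lies strictly above its convex envelope. The envelope is affine there, with positive slope because $G$ is non-decreasing. Hence there are $\theta>0$ and $x_0<x_1$ such that
$$\psi(x)=x^2-\theta G(x)$$
attains its maximum $\psi^*$ over $[0,1]$ at $x_0$ and $x_1$, and nowhere in between. The function $G$ is strictly increasing on $[x_0,x_1]$.

Among $k$ independent weights, the lightest fraction $x$ has total weight $kG(x)$ up to an error $k\int_0^1|F_k-F|$, where $F_k$ is the empirical distribution function. This error bound holds for all $x$ simultaneously and has expectation at most $\sqrt k$.

(a) Here $f(S)=|S|^2$. Take any $\lambda=G(x)$ with $x_0<x<x_1$. Then $Z^*/n^2\to x^2=\psi(x)+\theta\lambda$ in probability. A convex combination of the lightest fractions $x_0$ and $x_1$ in (1) gives $U/n^2\ge\psi^*+\theta\lambda-o(1)$. Since $\psi(x)<\psi^*$, the claim follows.

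(b) Put
$$\Delta=G(x_1)-G(x_0),\qquad \bar g=\tfrac12\big(G(x_0)+G(x_1)\big),\qquad \omega=\psi^*+\theta\bar g=\tfrac12(x_0^2+x_1^2).$$
Define $y_0<y_1$ in $(x_0,x_1)$ by $G(y_0)=\bar g-\Delta/4$ and $G(y_1)=\bar g+\Delta/4$. Let $\kappa>0$ be the minimum of $\psi^*-\psi$ on $[y_0,y_1]$. Apply Theorem 5 with
$$\beta=\Delta/8,\qquad \Lambda=6\big(\kappa^{-1}+(y_1-y_0)^{-2}\big),$$
and with $\eta$ so small that $5\eta/\kappa$ and $4\eta/\theta$ are at most $\Delta/16$. Choose a rational $\lambda$ with $0<\theta(\lambda-\bar g)<\eta/2$. Part (a) applies to this $\lambda$.

Given a graph with $m$ vertices, where we may assume $m$ to be large, let $N=m^2$. Replace vertex $u$ by a group of $n_u=\lceil N\mu_u\rceil$ items, so that $N\le n\le N+m$. An item in group $u$ gets the profit $N\pi_{uu}/n_u^2$. A pair of items in groups $u$ and $v$, possibly equal, gets the profit $2N\pi_{uv}/(n_un_v)$.

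If $S$ contains the fraction $\xi_u$ of group $u$, then $f(S)/N=\sum_{u,v}\pi_{uv}\xi_u\xi_v\le1$. With $g=\sum_u\mu_uG(\xi_u)$, this can be written as

$$\frac{f(S)}N=\omega-\sum_u\mu_u\big(\psi^*-\psi(\xi_u)\big)-\frac12\sum_{u,v}\pi_{uv}(\xi_u-\xi_v)^2-\theta(\bar g-g). \tag{12}$$

The weight errors of all groups have expected sum $O(\sqrt{mn})=o(N)$. So with high probability, for all $\xi$ simultaneously, the lightest set with fractions $\xi$ has weight $N(g+o(1))$.

In the Yes case, take $\xi_u=x_1$ on $X$ and $\xi_u=x_0$ elsewhere, rounded down to multiples of $1/n_u$. The lightest such set is feasible, and (12) gives $Z^*\ge(\omega-2\eta)N$.

In the No case, suppose that a feasible set has $f(S)\ge(\omega-4\eta)N$. Feasibility gives $\theta(g-\bar g)\le\eta$. By (12), each of the two non-negative sums, including the factor $\frac12$ in the second, is at most $5\eta$, and $|g-\bar g|\le4\eta/\theta\le\Delta/16$. Let
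$$X=\{u:\xi_u\ge y_1\},\qquad M=\{u:y_0<\xi_u<y_1\}.$$
Then $\mu(M)\le5\eta/\kappa\le\Delta/16$. Since $0\le G\le1$,
$$G(y_1)\mu(X)\le g\le G(y_0)+\mu(X)+\mu(M),$$
which implies $\beta\le\mu(X)\le1-\beta$. Every edge leaving $X$ either ends in $M$ or joins values that differ by at least $y_1-y_0$. Therefore
$$\operatorname{cut}(X)\le\frac{5\eta}\kappa+\frac{5\eta}{(y_1-y_0)^2}<\Lambda\eta ,$$
a contradiction. So $Z^*<(\omega-4\eta)N$ with high probability.

Let $\gamma\le\eta/4$. An algorithm as in (b) falls short of $Z^*$ by at most $\gamma N$ in expectation. Hence it falls short by at most $\eta N$ with probability at least $3/4$. Sampling the weights and running this algorithm would distinguish the two cases of Theorem 5 in randomized polynomial time. □

Theorem 6 applies to the uniform distribution on $[a,1]$ for every rational $0<a<1$. It also applies, after scaling, to the uniform distribution on $\{1,\dots,R\}$. So under its assumptions some loss in (11) is unavoidable for fixed $R$ and suitable $\lambda$.

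If a unimodal density is not almost everywhere equal to a non-increasing one, then $F$ is convex and not linear on an initial interval, and Theorem 6 applies. With Theorem 4 and Remark 1 we obtain the following dichotomy.

**Corollary 1.** *Assume the Small-Set Expansion Hypothesis and $NP\not\subseteq BPP$. Let the weights be i.i.d. with a bounded unimodal density on $[0,1]$ that can be sampled in polynomial time. Then QKP with arbitrary non-negative profits and capacities has a polynomial time approximation scheme in expectation if and only if the density is non-increasing (up to a null set).*

**Remark 2.** Our results leave open the distributions for which $F(t)/t$ is non-increasing but $F$ is not concave. We expect an approximation scheme in this case as well, but the proof of Lemma 2 does not extend to it.

## References

S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58:193–210, 1999.

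Y. Asahiro, K. Iwama, H. Tamaki, and T. Tokuyama. Greedily finding a dense subgraph. *Journal of Algorithms*, 34:203–221, 2000.

R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 69:306–329, 2004.

É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

R.E. Burkard and U. Fincke. Probabilistic asymptotic properties of some combinatorial optimization problems. *Discrete Applied Mathematics*, 12:21–29, 1985.

P. Chaillou, P. Hansen, and Y. Mahieu. Best network flow bounds for the quadratic knapsack problem. In *Combinatorial Optimization*, Lecture Notes in Mathematics 1403, pages 225–235. Springer, 1989.

M. Charikar. Greedy approximation algorithms for finding dense components in a graph. In *Proceedings of APPROX*, pages 84–95, 2000.

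S. Chatterjee. Absence of replica symmetry breaking in the random field Ising model. *Communications in Mathematical Physics*, 337:93–102, 2015.

G. Gallo, P.L. Hammer, and B. Simeone. Quadratic knapsack problems. *Mathematical Programming Studies*, 12:132–149, 1980.

G. Gallo, M.D. Grigoriadis, and R.E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18:30–55, 1989.

R.B. Griffiths, C.A. Hurst, and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. *Journal of Mathematical Physics*, 11:790–795, 1970.

D.S. Hochbaum, P. Baumann, O. Goldschmidt, and Y. Zhang. A fast and effective breakpoints heuristic algorithm for the quadratic knapsack problem. *European Journal of Operational Research*, 323:425–440, 2025.

D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *Proceedings of KDD*, pages 137–146, 2003.

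G.S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability – Computer Science: The Interface*, volume 1, pages 489–504. Birkhäuser, 1982.

P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *Proceedings of STOC*, pages 954–961, 2017.

E. Mossel and S. Roch. Submodularity of influence in social networks: from local to global. *SIAM Journal on Computing*, 39:2176–2188, 2010.

OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.

U. Pferschy and J. Schauer. Approximation of the quadratic knapsack problem. *INFORMS Journal on Computing*, 28:308–318, 2016.

D. Pisinger, A.B. Rasmussen, and R. Sandvik. Solution of large quadratic knapsack problems through aggressive reduction. *INFORMS Journal on Computing*, 19:280–290, 2007.

P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *Proceedings of CCC*, pages 64–73, 2012. Numbering as in arXiv:1011.2586.

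S. Rashkovits. Constant-factor hardness for densest $k$-subgraph from a weighted cut gap. arXiv:2612.14509, 2026.

J. Schauer. Asymptotic behavior of the quadratic knapsack problem. *European Journal of Operational Research*, 255:357–363, 2016.

R. Taylor. Approximation of the quadratic knapsack problem. *Operations Research Letters*, 44:495–497, 2016.

D.M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.

D. Weitz. Counting independent sets up to the tree threshold. In *Proceedings of STOC*, pages 140–149, 2006.
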